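\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eff}{\mathbf{R}}
\newcommand{\saf}{\mathbf{S}}
\newcommand{\hist}{\mathfrak{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\asafe}{a_{\mathsf{safe}}}
\newcommand{\dsafe}{\Delta(\asafe)}
\newcommand{\gsafe}{\Gamma(\asafe)}
\newcommand{\rsafe}{\mathcal{R}(\asafe)}
\newcommand{\con}{\mathsf{Con}}
\newcommand{\onem}{\mathbf{1}_m}
\newcommand{\scolts}{\textnormal{\textsc{s-colts}}}

\begin{document}

\title{A Short Analysis of Constrained Linear Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Gangrade and Saligrama on safe linear bandits: given a safe action, their method \scolts{} has zero risk and regret $\tO(\sqrt{d^3T})$, scaled by the gap-to-margin ratio of that action. The proof rests on one deterministic inequality, which compares the played action with an arbitrary point of the domain. Using it twice within a round replaces the unsaturation, look-back and run-length arguments of the original analysis. The resulting bound holds at all horizons simultaneously, has explicit constants, and does not need the original additive term.
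\end{abstract}

\section{Introduction}

A learner that optimises by trial and error often has to respect limits that it can only discover through the same trials. In the \emph{safe linear bandit} (SLB) model of this situation, the learner wants to maximise $\theta_*^\top a$ over a convex set $\mathcal{A}\subset\mathbb{R}^d$ subject to $m$ constraints $\Phi_*a\le\alpha$. Both $\theta_*$ and $\Phi_*$ are hidden, and are seen only through noisy evaluations at the chosen actions $a_t$. With $a_*$ a constrained optimum, the learner is judged by its
\[
\textit{regret, } \eff_T:=\sum_{t\le T}\bigl(\theta_*^\top(a_*-a_t)\bigr)_+,
\quad\text{and its}\quad
\textit{risk, } \saf_T:=\sum_{t\le T}\Bigl(\max_i(\Phi_*a_t-\alpha)^i\Bigr)_+ .
\]

Gangrade and Saligrama \cite{GS25} introduced the method \scolts{} for this problem. It solves one randomly perturbed program per round, and then pulls the solution towards a known safe action $\asafe$ until safety can be certified. Let $\dsafe$ and $\gsafe$ be the reward gap and the safety margin of $\asafe$, and let $\rsafe=1+\dsafe/\gsafe$. Their main result \cite[Theorem~9]{GS25} is that with probability at least $1-\delta$, for all $T$,
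\begin{equation}\label{eq:original}
\saf_T=0\quad\text{and}\quad
\eff_T=\rsafe\cdot\tO\Bigl(\sqrt{d^3T+d^2T\log(m/\delta)}\Bigr)+\tO\bigl(d^2\dsafe\gsafe^{-2}\bigr).
\end{equation}

\textbf{Contributions.} We prove \eqref{eq:original} for the same algorithm by a much shorter route, and without the last term (Theorem~\ref{thm:main}). From the bandit literature we use only the standard confidence and potential bounds for least squares \cite{APS11}. No result of \cite{GS25} is assumed. Table~\ref{tab:compare} shows what becomes of each step of the original proof.

\begin{table}[tb]
\caption{\textsc{Comparison of the Two Proofs.} Here $b_t$ is the perturbed optimum and $\rho_t$ is the scaling factor. Numbers in the middle column refer to the arXiv version of \cite{GS25}.}\label{tab:compare}
\medskip\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
\toprule
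Step & Original proof & This paper\\
\midrule
Cost of scaling & Two lower bounds on $\rho_t$, then transfer of widths from $b_t$ to $a_t$ (Lemma 5, \S G.2) & One tight constraint\\
Reference action & The last unsaturated $b_s$, with widths compared across rounds (Lemma 6) & The action played under another draw in the same round\\
Noise condition & Local optimism, then unsaturation (Lemma 8) & Local optimism\\
Summation & Stopping times and geometric run lengths (Lemma 7, \S G.3) & A Chernoff bound for $[0,1]$-valued variables\\
Forced plays of $\asafe$ & Counted separately via the Sherman--Morrison formula (\S G.1) & Covered by the per-round bound\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Technical Innovations.} The difficulty in analysing \scolts{} is that the perturbed optimum $b_t$ has the optimality property, while only the played action $a_t$ is safe and has a summable confidence width. Much of the original proof passes back and forth between the two. In our proof the gap and the width of $b_t$ never appear.
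\begin{itemize}
\item[A)] \emph{A Comparison Inequality for the Played Action.} If any scaling takes place, then one of the certified constraints is tight at $a_t$. This bounds the amount of scaling directly by the width of $a_t$. The scaling done by the algorithm and the scaling that makes a competitor feasible then combine into one convex combination (Lemma~\ref{lem:compare}).
\item[B)] \emph{Played Actions as Competitors.} Taking $a_*$ as the competitor shows that an optimistic draw leads to a good played action. That action is safe, so it can serve as the competitor for every other draw in the same round (Lemma~\ref{lem:two}).
\end{itemize}

\subsection{Related Work}

\textbf{Safe Bandits.} Roundwise linear constraints were studied in \cite{AAT19,MAAT21,PGBJ21}, among others. Scaling a candidate towards a safe point, and charging the loss to the width of the played action, are due to Hutchinson, Turan and Alizadeh \cite{HTA24}, whose candidate is optimistic in every round. Zuo and Stradi \cite{ZS26} use a related charging argument for constrained MDPs. Bounding the price of a constraint violation by the gap-to-margin ratio of a Slater point is classical in convex optimisation.

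\textbf{Analyses of \textsc{s-colts}.} The closest work is \cite{GS25} itself. The algorithm, the coupled noise, the reduction of local optimism to anticoncentration, and the idea of mixing a competitor with $\asafe$ inside the analysis all come from that paper. Its authors remark that looking back is not essential. They also give an informal second analysis \cite[\S G.5]{GS25}, which compares the optimal values of two independent perturbed programs. That analysis discards the rounds in which $b_t$ has large width, and reaches the weaker bound $\tO(\gsafe^{-1}\sqrt{d^3T}+d^5\gsafe^{-4})$. Zhang, Wu and Lin \cite{ZWL26} study a quantum variant that solves several perturbed programs per stage.

\textbf{Thompson Sampling.} Paying for all draws with a constant fraction of good ones goes back to Agrawal and Goyal \cite{AG13} and to Abeille and Lazaric \cite{AL17}. Our averaging over optimistic draws follows the latter; see also \cite{ZBB20}. For unconstrained bandits, Kitamura, Liu and Szepesv\'ari \cite{KLS26} obtain a short analysis by changing the sampling rule.

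\section{Problem Definition and Background}\label{sec:setup}

We follow the setting and notation of \cite{GS25}. Superscripts index rows, vector inequalities are coordinatewise, $\onem$ is the all-ones vector, and $\|a\|_V^2=a^\top Va$.

\textbf{Setup.} The learner knows the compact convex set $\mathcal{A}$, the levels $\alpha\in\mathbb{R}^m$, and an action $\asafe\in\mathcal{A}$. An action $a$ is \emph{safe} if $\Phi_*a\le\alpha$, and $a_*$ maximises $\theta_*^\top a$ over the safe actions in $\mathcal{A}$. We write $\Delta(a)=\theta_*^\top(a_*-a)$, and assume that $\gsafe:=\min_i(\alpha-\Phi_*\asafe)^i>0$. In particular, $\dsafe\ge0$.

\textbf{Play.} In round $t$ the learner draws its randomness, chooses $a_t\in\mathcal{A}$, and sees $R_t=\theta_*^\top a_t+w_t^R$ and $S_t=\Phi_*a_t+w_t^S$. The $\sigma$-algebra $\hist_t$ records everything up to the end of round $t$.

\textbf{Standard Assumptions.} The vector $\theta_*$, the rows of $\Phi_*$, and all points of $\mathcal{A}$ have Euclidean norm at most $1$. Hence $\Delta\le2$ on $\mathcal{A}$. Given $\hist_{t-1}$ and the learner's randomness in round $t$, each coordinate of $(w_t^R,w_t^S)$ is centred and $1$-subGaussian.

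\textbf{Background on Linear Regression.} Let $V_t=I+\sum_{s<t}a_sa_s^\top$. The ridge estimates are $\hat\theta_t=V_t^{-1}\sum_{s<t}R_sa_s$ and $\hat\Phi_t=\sum_{s<t}S_sa_s^\top V_t^{-1}$. For $\delta\in(0,1)$, define\footnote{In \cite{GS25} the square root in $\omega_t$ is printed smaller by a factor of two, which is the radius that \cite{APS11} gives for $\frac12$-subGaussian noise. We use the constant that matches the stated noise assumption. Our proofs need only that $\omega_t$ is nondecreasing, is $\hist_{t-1}$-measurable, and satisfies Lemma~\ref{lem:standard}. They therefore apply unchanged to the smaller radius whenever it is valid.}
\[
\omega_t=1+\sqrt{2\log((m+1)/\delta)+\log\det V_t},\qquad c_t(a)=\omega_t\|a\|_{V_t^{-1}}.
\]
The \emph{consistency event} $\con_t\in\hist_{t-1}$ is the event that, for all $y\in\mathbb{R}^d$ and all rows $i$,
\[
|(\hat\theta_t-\theta_*)^\top y|\le c_t(y)\quad\text{and}\quad|(\hat\Phi_t^i-\Phi_*^i)y|\le c_t(y).
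\]
The next lemma is \cite[Theorem~2, Lemmas~10 and~11]{APS11}, combined with the Cauchy--Schwarz inequality and a union bound over the $m+1$ regressions.

\begin{lemma}\label{lem:standard}
For any learner, $\mathbb{P}(\bigcap_t\con_t)\ge1-\delta$. Moreover, for every $T$,
\[
\sum_{t\le T}\|a_t\|_{V_t^{-1}}\le\sqrt{2dT\log(1+T/d)}\quad\text{and}\quad\log\det V_T\le d\log(1+T/d).
\]
\end{lemma}

\section{The Scaling-COLTS Method}\label{sec:method}

Let $\nu$ be the uniform law on the sphere of radius $\sqrt{3d}$ in $\mathbb{R}^d$. We call a point $\zeta$ of this sphere a \emph{draw}. The \emph{coupled noise design} of \cite{GS25} shifts the objective and all the constraints by the same vector, with opposite signs:
\[
\psi=\omega_tV_t^{-1/2}\zeta,\qquad\ttheta_t(\zeta)=\hat\theta_t+\psi,\qquad\tPhi_t(\zeta)=\hat\Phi_t-\onem\psi^\top.
\]
The \emph{width} of $a$ is $M_t(a)=(1+\sqrt{3d})\,c_t(a)$. Since $|\psi^\top y|\le\sqrt{3d}\,c_t(y)$, on $\con_t$ we have, for all $\zeta$, $y$ and $i$,
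\begin{gather}
|(\ttheta_t(\zeta)-\theta_*)^\top y|\le M_t(y),\qquad|(\tPhi_t(\zeta)^i-\Phi_*^i)y|\le M_t(y),\label{eq:close}\\
\hat\Phi_t^iy+c_t(y)\le\tPhi_t(\zeta)^iy+M_t(y).\label{eq:test}
\end{gather}

The method $\scolts(\delta)$ takes as input $\asafe$ and a number $\Gamma_0\in[\gsafe/2,\gsafe]$. If $\Gamma_0$ is not supplied, it is estimated in an initial phase (\S\ref{app:margin}). In round $t$, the method samples $\zeta_t\sim\nu$ independently of $\hist_{t-1}$, and plays $a_t=a_t(\zeta_t)$, where the map $a_t(\cdot)$ is defined as follows.
\begin{enumerate}
\item If $M_t(\asafe)>\Gamma_0/3$, the round is \emph{idle}, and $a_t(\zeta)=\asafe$.
\item Otherwise the round is \emph{active}. Let $b$ be a measurably chosen maximiser of $\ttheta_t(\zeta)^\top y$ over the set $\{y\in\mathcal{A}:\tPhi_t(\zeta)y\le\alpha\}$. Then $a_t(\zeta)=\rho b+(1-\rho)\asafe$, where $\rho$ is the largest number in $[0,1]$ for which this point passes the test
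\begin{equation}\label{eq:certify}
\hat\Phi_ta+c_t(a)\onem\le\alpha.
\end{equation}
If $b$ or $\rho$ does not exist, then $a_t(\zeta)=\asafe$.
\end{enumerate}
The history $\hist_{t-1}$ determines both the type of the round and the map $a_t(\cdot)$. On $\con_t$, every point that passes \eqref{eq:certify} is safe. Therefore
\begin{equation}\label{eq:safe}
\text{on }\con_t,\qquad\Phi_*a_t(\zeta)\le\alpha\quad\text{for every draw }\zeta.
\end{equation}

\section{Hard Constraint Enforcement via Comparison of Draws}\label{sec:main}

Zero risk follows from \eqref{eq:safe}, so the task is to bound the regret. In \S\ref{sec:compare} we bound the gap under any draw in terms of an optimistic draw. In \S\ref{sec:noise} we show that optimistic draws are common, and in \S\ref{sec:bounds} we state the resulting theorem. Complete proofs are in \S\ref{app:noise} and \S\ref{app:scolts}. Throughout,
\[
\kappa:=\tfrac32\rsafe.
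\]

\subsection{Analysis of \textsc{s-colts}: One Inequality, Used Twice}\label{sec:compare}

\textbf{The Comparison Inequality.} In an active round, $\asafe$ keeps two thirds of its margin under every draw. Moving towards $\asafe$ therefore buys slack at a fixed price, which turns out to be at most $\kappa-1$ units of gap per unit of slack. The algorithm needs slack $M_t(a_t)$ to pass its test, and a competitor that violates the perturbed constraints by $v$ needs slack $v$. Estimating the objective costs one more $M_t(a_t)$. This accounting, carried out in \S\ref{app:compare}, gives the following.

\begin{lemma}\label{lem:compare}
Suppose that $\con_t$ holds and round $t$ is active. Let $\zeta$ be any draw, and let $x\in\mathcal{A}$ and $u,v\ge0$ satisfy
\[
\ttheta_t(\zeta)^\top x\ge\theta_*^\top a_*-u\quad\text{and}\quad\tPhi_t(\zeta)x\le\alpha+v\onem.
\]
Then $\Delta(a_t(\zeta))\le\kappa M_t(a_t(\zeta))+u+(\kappa-1)v$.
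\end{lemma}

\textbf{Choosing the Competitor.} Following \cite{GS25}, the set of \emph{locally optimistic} draws is
\[
\mathsf{L}_t:=\{\zeta:\ttheta_t(\zeta)^\top a_*\ge\theta_*^\top a_*,\ \tPhi_t(\zeta)a_*\le\alpha\}.
\]
For $\zeta'\in\mathsf{L}_t$, the competitor $a_*$ has $u=v=0$, so the gap of $a_t(\zeta')$ is at most $\kappa$ times its width. Since $a_t(\zeta')$ is also safe, it is a good competitor under every other draw.

\begin{lemma}\label{lem:two}
Suppose that $\con_t$ holds and round $t$ is active. For every draw $\zeta$ and every $\zeta'\in\mathsf{L}_t$,
\[
\Delta(a_t(\zeta))\le\kappa M_t(a_t(\zeta))+2\kappa M_t(a_t(\zeta')).
\]
\end{lemma}

\subsection{The Coupled Noise Design}\label{sec:noise}

As observed in \cite{GS25}, the coupling lets the single inequality $\psi^\top a_*\ge c_t(a_*)$ enforce all $m+1$ conditions that define $\mathsf{L}_t$. It remains to bound the measure of a spherical cap, which we do in \S\ref{app:noise}.

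\begin{lemma}\label{lem:optimism}
On $\con_t$, we have $\nu(\mathsf{L}_t)\ge1/4$.
\end{lemma}

\subsection{Regret Bounds for \textsc{s-colts}}\label{sec:bounds}

Averaging Lemma~\ref{lem:two} over $\zeta'\in\mathsf{L}_t$ bounds the regret of a round by the width of $a_t$ and the conditional mean of that width. Summing over the rounds (\S\ref{app:regret}) gives the main result.

\begin{theorem}\label{thm:main}
Given $\Gamma_0\in[\gsafe/2,\gsafe]$, with probability at least $1-2\delta$, the method $\scolts(\delta)$ satisfies, for all $T$, $\saf_T=0$ and
\[
\eff_T\le26\,\rsafe\,(1+\sqrt{3d})\,\omega_T\sqrt{2dT\log(1+T/d)}+16\sqrt{T\log(1/\delta)}.
\]
If $\Gamma_0$ is instead estimated, the same holds with probability at least $1-3\delta$, once the regret bound is increased by $2+4\rsafe\sqrt{2T\log(2mT(T+1)/\delta)}$. In either case, with probability at least $1-\delta$, the method $\scolts(\delta/3)$ satisfies, for all $T$,
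\[
\saf_T=0\quad\text{and}\quad\eff_T=\rsafe\cdot\tO\Bigl(\sqrt{d^3T+d^2T\log(m/\delta)}\Bigr).
\]
\end{theorem}

\textbf{Comparison to the Original Bound.} Here $\tO$ hides only a factor of $O(\log(1+T))$, so Theorem~\ref{thm:main} implies \eqref{eq:original}. The convention $m/\delta=O(\mathrm{poly}(d))$ adopted in \cite{GS25} is not needed. The absence of the additive term reflects tighter bookkeeping, and not a faster rate: that term counts plays of $\asafe$, and $\dsafe\min(T,d^2\gsafe^{-2})\le\rsafe\,d\sqrt{T}$.

\section{Discussion}

The proof of Lemma~\ref{lem:compare} uses the noise only through \eqref{eq:close} and \eqref{eq:test}. Further, the first step in the proof of Lemma~\ref{lem:two} works for any draw whose perturbed optimal value is at least $\theta_*^\top a_*$, since one may then take $x=b$ and $u=v=0$. So suppose that the objective and each constraint row are perturbed by noise of norm at most $\sqrt{3d}$, coupled or not, and that on $\con_t$ this \emph{global optimism} has conditional probability at least $p$. Then Theorem~\ref{thm:main} holds with its constants multiplied by $O(1/p)$. For such noise, this sharpens the informal bound of \cite[\S G.5]{GS25}. It does not settle the question, raised in that paper, of whether independent perturbations have a good rate $p$.

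The soft-enforcement method \textsc{r-colts} of \cite{GS25} already has a short analysis, which we do not improve. That method takes $I_t\ge4\log(t(t+1)/\delta)$ draws in round $t$, and plays the optimiser of the perturbed program with the largest value. Since $\sum_t(3/4)^{I_t}\le\delta$, Lemmas~\ref{lem:standard} and~\ref{lem:optimism} show that with probability at least $1-2\delta$, every round is consistent and contains a draw from $\mathsf{L}_t$. Then \eqref{eq:close} gives $\max(\eff_T,\saf_T)\le\sum_{t\le T}M_t(a_t)$. Our only addition to this argument is that Lemma~\ref{lem:optimism} proves an optimism rate large enough for the factor $4$, which \cite{GS25} checks numerically.

\appendix

\section{Analysis of the Coupled Noise Design}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
Let $z=V_t^{-1/2}a_*$. If $\zeta^\top z\ge\|z\|$, then $\psi^\top a_*\ge c_t(a_*)$, and so on $\con_t$,
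\[
\ttheta_t(\zeta)^\top a_*\ge\hat\theta_t^\top a_*+c_t(a_*)\ge\theta_*^\top a_*,\qquad
\tPhi_t(\zeta)a_*\le\hat\Phi_ta_*-c_t(a_*)\onem\le\Phi_*a_*\le\alpha.
\]
By rotation invariance, $\nu(\mathsf{L}_t)\ge\mathbb{P}(U\ge1/\sqrt{3d})$, where $U$ is the first coordinate of a uniform unit vector in $\mathbb{R}^d$. This probability is $1/2$ for $d=1$, and is at least $\mathbb{P}(U\ge1/2)=1/3$ for $d=2$. For $d\ge3$, writing $G$ for Euler's gamma function, the density of $U$ at $y\in(-1,1)$ is
\[
\frac{G(d/2)}{\sqrt{\pi}\,G((d-1)/2)}\,(1-y^2)^{(d-3)/2}\le\sqrt{\frac{d}{2\pi}},
\]
because log-convexity gives $G(h+\frac12)^2\le G(h)G(h+1)=hG(h)^2$ for $h>0$. Since $U$ is symmetric, $\mathbb{P}(U\ge1/\sqrt{3d})\ge\frac12-\frac{1}{\sqrt{6\pi}}>\frac14$.
\end{proof}

\section{The Analysis of \textsc{s-colts}}\label{app:scolts}

\subsection{Proofs of the Comparison Bounds}\label{app:compare}

In this subsection we drop the index $t$, and write $\ttheta$, $\tPhi$ and $a$ for $\ttheta_t(\zeta)$, $\tPhi_t(\zeta)$ and $a_t(\zeta)$.

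\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\gamma=2\gsafe/3$. The round is active, so $M(\asafe)\le\gamma/2$. Since $\dsafe+\gamma/2=(\kappa-1)\gamma$, the bounds \eqref{eq:close} give
\begin{equation}\label{eq:anchor}
\tPhi\asafe\le\alpha-\gamma\onem\quad\text{and}\quad\ttheta^\top\asafe\ge\theta_*^\top a_*-(\kappa-1)\gamma.
\end{equation}
Thus $\asafe$ is feasible for the perturbed program, and by \eqref{eq:test} it passes the test \eqref{eq:certify}. By compactness, $b$ and $\rho$ exist.

If $\rho<1$, then by continuity some row $i$ of \eqref{eq:certify} is tight at $a=\rho b+(1-\rho)\asafe$. By \eqref{eq:test}, \eqref{eq:anchor} and $\tPhi b\le\alpha$,
\[
\alpha^i=\hat\Phi^ia+c(a)\le\tPhi^ia+M(a)\le\alpha^i-(1-\rho)\gamma+M(a).
\]
Hence $(1-\rho)\gamma\le M(a)$. This also holds if $\rho=1$.

Let $\sigma=\gamma/(\gamma+v)$, so that $(1-\sigma)\gamma=\sigma v\le v$. By \eqref{eq:anchor}, the point $\sigma x+(1-\sigma)\asafe\in\mathcal{A}$ satisfies the perturbed constraints. The optimality of $b$ therefore gives
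\[
\ttheta^\top(a-\asafe)=\rho\,\ttheta^\top(b-\asafe)\ge\rho\sigma\,\ttheta^\top(x-\asafe).
\]
Combining this with \eqref{eq:close}, \eqref{eq:anchor} and $\rho\sigma u\le u$, we get
\[
\theta_*^\top a+M(a)\ge\ttheta^\top a\ge\rho\sigma\,\ttheta^\top x+(1-\rho\sigma)\,\ttheta^\top\asafe\ge\theta_*^\top a_*-u-(\kappa-1)(1-\rho\sigma)\gamma.
\]
The claim follows, since $(1-\rho\sigma)\gamma\le(1-\rho)\gamma+(1-\sigma)\gamma\le M(a)+v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $a'=a_t(\zeta')$. Lemma~\ref{lem:compare} for the draw $\zeta'$, with $x=a_*$ and $u=v=0$, gives $\Delta(a')\le\kappa M(a')$. By \eqref{eq:safe}, $a'$ is safe. So for the draw $\zeta$, the bounds \eqref{eq:close} give
\[
\ttheta^\top a'\ge\theta_*^\top a_*-(\kappa+1)M(a')\quad\text{and}\quad\tPhi a'\le\alpha+M(a')\onem.
\]
Now apply Lemma~\ref{lem:compare} to $\zeta$, with $x=a'$, $u=(\kappa+1)M(a')$ and $v=M(a')$.
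\end{proof}

\subsection{Regret and Risk Bounds}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $\Gamma_0$ is given]
Let $X_t(\zeta)=\min\{1,\kappa M_t(a_t(\zeta))\}$. Write $X_t=X_t(\zeta_t)$ and $\bar X_t=\int X_t(\zeta)\,\nu(d\zeta)=\mathbb{E}[X_t\mid\hist_{t-1}]$. We claim that on $\con_t$,
\begin{equation}\label{eq:round}
\Delta(a_t)\le\kappa M_t(a_t)+8\bar X_t.
\end{equation}
In an active round, Lemma~\ref{lem:two} and $\Delta\le2$ give $\Delta(a_t)\le\kappa M_t(a_t)+2X_t(\zeta')$ for every $\zeta'\in\mathsf{L}_t$. By Lemma~\ref{lem:optimism}, the average of $X_t(\zeta')$ over $\mathsf{L}_t$ is at most $4\bar X_t$, which proves \eqref{eq:round}. In an idle round, $a_t=\asafe$ whatever the draw, and $M_t(a_t)>\gsafe/6$. Hence $\Delta(a_t)\le\min\{2,4\kappa M_t(a_t)\}\le4X_t=4\bar X_t$, and \eqref{eq:round} holds again.

The rest is the usual multiplicative Chernoff argument. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb{E}[e^{-X_t}\mid\hist_{t-1}]\le e^{-\bar X_t/2}$. So $\exp\sum_{t\le T}(\bar X_t/2-X_t)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$, that is,
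\begin{equation}\label{eq:ville}
\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\log(1/\delta)\quad\text{for all }T.
\end{equation}

With probability at least $1-2\delta$, both \eqref{eq:ville} and $\bigcap_t\con_t$ hold. Then \eqref{eq:safe} gives $\saf_T=0$ for all $T$. Summing \eqref{eq:round} and using $X_t\le\kappa M_t(a_t)$ gives
\[
\eff_T\le17\kappa\sum_{t\le T}M_t(a_t)+16\log(1/\delta).
\]
Here $17\kappa\le26\rsafe$, and Lemma~\ref{lem:standard} bounds the sum by $(1+\sqrt{3d})\,\omega_T\sqrt{2dT\log(1+T/d)}$. If $\log(1/\delta)\le T$, this gives the stated bound. Otherwise the stated bound follows from $\eff_T\le2T$. For the $\tO$ form, Lemma~\ref{lem:standard} gives $\omega_T\le1+\sqrt{2\log((m+1)/\delta)+d\log(1+T/d)}$.
\end{proof}

\subsection{Identifying \texorpdfstring{$\Gamma_0$}{the Margin}}\label{app:margin}

The initial phase uses the stopping rule of \cite[\S G.1]{GS25}. It plays $\asafe$ repeatedly, and tracks
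\[
g_t=\min_i\Bigl(\alpha-\frac1t\sum_{s\le t}S_s\Bigr)^i\quad\text{and}\quad r_t=\sqrt{\frac{2\log(2mt(t+1)/\delta)}{t}}.
\]
It stops at the first time $T_0$ with $g_{T_0}\ge3r_{T_0}$, and returns $\Gamma_0=g_{T_0}-r_{T_0}$.\footnote{An iterated-logarithm radius is used for $r_t$ in \cite{GS25}. The proof below applies to any valid anytime radius for which $tr_t$ is nondecreasing, and bounds the regret of the phase by $2+4\rsafe\,Tr_T$.}

\begin{proof}[Proof of Theorem~\ref{thm:main} when $\Gamma_0$ is estimated]
By the subGaussian tail bound and a union bound over $t$ and $i$, with probability at least $1-\delta$ we have $|g_t-\gsafe|\le r_t$ throughout the phase. Work on this event. For $t<T_0$, we have $\gsafe\le g_t+r_t<4r_t$, so $T_0$ is finite. At the stopping time,
\[
\Gamma_0\le\gsafe\le g_{T_0}+r_{T_0}\le2\Gamma_0,
\]
so $\Gamma_0$ is a valid input. The phase incurs no risk. Let $n=\min(T,T_0-1)$. If $n\ge1$, the first $n$ rounds have regret
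\[
n\dsafe\le4nr_n\,\frac{\dsafe}{\gsafe}\le4\rsafe\,Tr_T,
\]
and round $T_0$ has regret at most $2$. For $t>T_0$, the value $\Gamma_0$ is determined by $\hist_{t-1}$, so \eqref{eq:safe} and \eqref{eq:round} hold on $\con_t$. The right side of \eqref{eq:round} is nonnegative in every round, and \eqref{eq:ville} and Lemma~\ref{lem:standard} apply to the whole run. Hence the rounds after $T_0$ obey the bound of \S\ref{app:regret}. The total failure probability is at most $3\delta$.
\end{proof}

\end{document}
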